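\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\DSPACE}{\mathsf{DSPACE}}
\newcommand{\Pclass}{\mathsf{P}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\polylog}{\mathrm{polylog}}
\newcommand{\ans}{\mathrm{ans}}

\title{Compressed Looped Transformers That Settle:\\ An Iteration Collapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compressed looped Transformer can make up for a small recurrent state by
rereading its input many times. Looped models are often meant to settle,
however: their answer should belong to an equilibrium and should not depend on
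the initial state. We ask how much unlimited rereading is worth to a loop that
settles.

Our main result is that it is worth at most quadratically many reads. Suppose a
loop has $M$ bits of state, and its approximate equilibria agree on the output
score, both on single inputs and on weighted mixtures of their key-value caches.
Then its answer is determined by $O(M^2)$ evaluations of its own attention
heads, however long the loop itself would run. We assume no contraction, no
monotonicity and no uniqueness of the equilibrium. The proof applies a
fixed-point theorem to the answers of an adversary and uses the linearity of
unnormalised attention in the cache.

Settling also makes the separation from chain-of-thought unconditional. With any
number of iterations, a loop that settles needs $\Omega(n/\log n)$ bits for
circuit evaluation. On pointer chasing it needs memory for every hop of every
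chain, a bound that we match up to a logarithmic factor.
\end{abstract}

\section{Introduction}

A compressed latent loop keeps a few recurrent slots and updates them by
attending to an input that it cannot modify. \citet{zhang} simulates such a loop
in space proportional to its state, plus counters. He deduces, assuming
$\Pclass\not\subseteq\DSPACE(\polylog\,n)$, that a polylogarithmic state cannot
match polynomial-length chain-of-thought (CoT). His simulator rescans the input
at every iteration. This rereading is the obstacle to an unconditional result,
because a small state containing a counter can work through a long input one
piece at a time.

A computation of that kind relies on starting in the right state. Many looped
models are built to forget where they started. Deep equilibrium models define
their output at a fixed point \citep{bai}, and independence from the initial
state is associated with the ability to use additional iterations
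\citep{anil,geiping}. We ask what this requirement costs a compressed loop.
\emph{If the answer must be a property of the equilibrium, how many looks at the
input is an unlimited run worth?}

We keep Zhang's notation. The input has length $n$, and the loop has $s$ slots
of width $d$ at precision $p$, for a budget of $M=sdp$ bits. Informally, a loop
\emph{settles} if all of its approximate equilibria have nearly the same output
score. We require this also when the caches of several inputs are pooled with
arbitrary weights. A \emph{probe} evaluates each attention head of the block
once, at activations chosen by an external controller, so it reads as much of
the input as one iteration does.

Our main theorem is that the answer of any loop that settles is determined by
\[
O\big((sd)^2p\big)=O(M^2/p)
\]
probes. The loop has $2^{\Theta(M)}$ distinguishable states, and the hypothesis
says nothing about how it moves among them. Its equilibria may be numerous, and
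the controller need not find one. Earlier query bounds of this kind obtain their
geometry from a norm in which the map contracts. Here it comes from read-only
attention.

\medskip\noindent We make four contributions:
\begin{itemize}
\item We define settling for compressed loops, and show that it follows from
path independence that tolerates rounding error.
\item We prove the probe bound. For uniform families it gives a simulation in
$\poly(M)$ space that scans the input $O(M^2/p)$ times, with no dependence on
the iteration count.
\item We prove unconditional memory lower bounds for loops that settle, and
hence a separation from polynomial-length CoT.
\item We give a partial converse. A loop that runs for $T$ steps on Boolean
states can be made to settle by using $T$ times as many slots.
\end{itemize}

\noindent Section~\ref{sec:related} discusses earlier work and
Section~\ref{sec:models} sets up the model. Section~\ref{sec:formal} states the
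results and explains the ideas behind them, with complete proofs in
Appendices~\ref{app:model} to~\ref{app:unroll}. Section~\ref{sec:discussion}
describes their scope.

\section{Related work}
\label{sec:related}

\paragraph{Loops over a read-only input.}
\citet{zhang} introduces the compressed loop and its conditional separation from
CoT, whose polynomial-length regime captures $\Pclass$ \citep{merrill}.
\citet{xie} turn a loop with a frozen cache into a communication protocol with
one round per iteration. They obtain unconditional bounds, including
$T=\Omega(n/(Hdp))$ iterations for set disjointness with $H$ heads. That bound
places no constraint on memory once $T$ is linear in $n$. Our bounds hold for
every $T$, for loops that settle.

\paragraph{Equilibria and path independence.}
\citet{anil} study path independence in equilibrium models, and \citet{blayney}
examine the fixed points of looped language models. \citet{winston} enforce a
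unique equilibrium through monotonicity. \citet{miller} approximate contractive
recurrent models by feed-forward ones, with a truncation length that depends on
the contraction rate. \citet{buehlmaier} reports a trained loop that computes
its answer in a transient and loses it at the fixed point. Our lower bound gives
tasks on which a small loop cannot have the answer at all of its approximate
fixed points.

\paragraph{Query complexity of fixed points.}
Approximate fixed points of general Lipschitz maps require exponentially many
queries \citep{hirsch}. Bounds polynomial in the dimension and the number of
accuracy bits hold for contractions in the Euclidean norm \citep{huang}, the
maximum norm \citep{chen} and every $\ell_p$ norm \citep{haslebacher}. The last
two papers are the closest to our main proof. We take from them the plan of
shrinking a candidate set and using Brouwer's theorem to show that a good query
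exists. They eliminate candidates by comparing distances in the norm. We have no
such norm, so we apply the fixed-point theorem to hypothetical answers, in the
manner of the vector labellings of \citet{scarf}, and realise the resulting zero
by pooling caches. Eliminating live certificates is also the method of
\citet{aho} for two-party communication.

\paragraph{Stabilisation in distributed computing.}
The idea that a configuration which has stopped changing must be a certificate
underlies the memory bounds for silent stabilisation \citep{silent} and for
stateless protocols \citep{stateless}. Theorem~\ref{thm:lower} applies that idea
to attention, by a standard fooling-set argument.

\section{Models and equilibrium conditions}
\label{sec:models}

We work with the real-valued block that a finite-precision loop approximates.
Activations are rescaled to $[-1,1]$, and $\|\cdot\|$ is the maximum norm. A task
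is a function $f:X\to\{-1,1\}^m$ on a set of inputs $X\subseteq\Sigma^n$. A
\emph{read} is one attention head of one slot in one layer.

\begin{definition}[Compressed block]
\label{def:block}
The state is $z\in[-1,1]^{sd}$. The block has $L=O(1)$ layers of reads, and the
readouts $o_r$ of each layer have at most $sd$ coordinates in total. A
\emph{trace} is any vector $\xi=(z,(o_r)_r)\in[-1,1]^N$, where $N\le(L+1)sd$.
Read $r$ has \emph{mass} and \emph{average}
\[
Z_r(\xi;x)=\sum_u e^{\ell_{r,u}},\qquad
A_r(\xi;x)=\frac{1}{Z_r(\xi;x)}\sum_u e^{\ell_{r,u}}\,v_{r,u}.
\]
The index $u$ ranges over the $n$ input positions and at most $s$ slots. The
logit $\ell_{r,u}$ and value $v_{r,u}$ depend on $z$, on the readouts of earlier
layers and, if $u$ is an input position, on $x_u$. To compute the update
$B(z;x)$, set $o_r=A_r$ layer by layer and apply an input-independent map
$\Phi:[-1,1]^N\to[-1,1]^{sd}$ to the resulting trace.

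We assume $\|v_{r,u}\|\le1$ and $|\ell_{r,u}|\le\Lambda$, and that $\ell_{r,u}$,
$v_{r,u}$ and $\Phi$ are $\Lambda$-Lipschitz in $\xi$, for some
$\Lambda\ge n+s$.
\end{definition}

Residual connections, MLPs, regularised layer normalisation and clipping are
absorbed into these maps, on which we place no other restriction. In particular,
slot-to-slot attention is allowed.

\begin{definition}[Blend]
A \emph{blend} is a probability distribution $\alpha$ on $X$. The update
$B(z;\alpha)$ is computed as above, using
\[
Z_r(\xi;\alpha)=\sum_x\alpha_xZ_r(\xi;x),\qquad
A_r(\xi;\alpha)=\frac{\sum_x\alpha_xZ_r(\xi;x)A_r(\xi;x)}{Z_r(\xi;\alpha)}.
\]
We identify an input with the blend concentrated on it. A state $z$ is
\emph{$\varepsilon$-stationary} for $\alpha$ if
$\|B(z;\alpha)-z\|\le\varepsilon$.
\end{definition}

Running on a blend means running the unchanged block on the concatenated caches,
with $\ln\alpha_x$ added to the logits of the tokens of $x$. When cross-attention
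has its own softmax, a rational blend is simply a concatenation of caches with
repetitions.

\begin{definition}[Settling]
\label{def:settle}
Let $g:[-1,1]^{sd}\to\mathbb R^m$ be an output score, and let
$0<\varepsilon\le1$ and $\eta>0$. The loop \emph{settles on $f$} if both of the
following hold.
\begin{itemize}
\item \emph{Soundness.} If $z$ is $\varepsilon$-stationary for an input
$x\in X$, then $f_i(x)\,g_i(z)>\eta$ for every $i$.
\item \emph{Agreement.} If $z$ and $z'$ are $\varepsilon$-stationary for the same
blend, then $\|g(z)-g(z')\|\le\eta$.
\end{itemize}
Its precision is $p=\lceil\log_2(\Lambda/\varepsilon)\rceil$ and its persistent
memory is $M=sdp$.
\end{definition}

The log-precision regime is $\Lambda,1/\varepsilon\le\poly(n)$. On a proper blend
no particular answer is required, and the score may be close to zero.

Path independence implies settling once it tolerates rounding. Call a sequence
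with $\|z_{t+1}-B(z_t;\alpha)\|\le\varepsilon$ an $\varepsilon$-run. Suppose each
blend has a target score $g^*(\alpha)$, and the score of every $\varepsilon$-run,
from every initial state, eventually comes within $\eta/2$ of it. Suppose also
that $f_i(x)g_i^*(x)>3\eta/2$ on inputs. The constant sequence at an
$\varepsilon$-stationary state is an $\varepsilon$-run, so that state has score
within $\eta/2$ of the target. Both conditions follow, whatever the speed of
convergence.

\begin{definition}[Probe]
A \emph{probe} names a trace $\xi$ and receives $\ln Z_r(\xi;x)$ and
$A_r(\xi;x)$ for every read $r$, each number rounded to $O(p)$ bits as specified
in Appendix~\ref{app:model}. We write $\ans(\xi;x)$ for this $O(M)$-bit answer.
\end{definition}

A probe makes the same attention calls as one iteration. The differences are that
the controller supplies the activations between layers and also sees the softmax
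normalisers.

\section{The iteration collapse and the memory separation}
\label{sec:formal}

We first bound the number of probes, then bound the memory from below, and
finally show how a short computation can be made to settle.

\subsection{Loops that settle admit a few-probe simulation}

Probes will lie on a grid $G\subset[-1,1]^N$ with $2^{O(M)}$ points. Imagine an
adversary who prepares an answer for every probe, taking different answers from
different inputs. The next lemma says that some $N+1$ of these answers force an
equilibrium.

\begin{lemma}[Few answers force an equilibrium]
\label{lem:force}
For each $\xi\in G$, let $c(\xi)$ be the answer to $\xi$ on some input. There are
probes $\xi^0,\dots,\xi^N\in G$ and a state $\bar z$ with the following property.
Whenever $x^0,\dots,x^N\in X$ satisfy $\ans(\xi^j;x^j)=c(\xi^j)$ for all $j$,
the state $\bar z$ is $\varepsilon$-stationary for a blend of $x^0,\dots,x^N$.
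\end{lemma}

\begin{proof}[Proof intuition]
The equilibrium equation of a read can be written $Z_r(A_r-o_r)=0$. Its left
side is linear in the blend and points into the cube at the boundary. The
adversary's answers therefore define an inward vector field on the grid. Its
piecewise-linear extension vanishes in some small simplex. The barycentric
coordinates of the zero serve as blend weights for all heads and layers at once.
Appendix~\ref{app:force} gives the details.
\end{proof}

\begin{theorem}[Iteration collapse]
\label{thm:collapse}
If a compressed loop settles on $f$, then a deterministic controller finds
$f(x)$ for every $x\in X$ with $O(M^2/p)$ probes, retaining $O(M^3/p)$ bits
between probes. If moreover $X=\Sigma^n$ and the family is uniform, then $f$ is
computable in $\poly(M)$ work space with $O(M^2/p)$ left-to-right scans of the
input.
\end{theorem}

\begin{proof}[Proof intuition]
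The controller tracks the grid traces that could still be equilibria of the
input. Two of them conflict if they decode differently. Suppose every probe had
an answer removing less than a $1/(N+1)$ fraction of the conflicts. Some conflict
would survive all $N+1$ answers selected by Lemma~\ref{lem:force}. Each of its
two members would then be stationary together with $\bar z$ on some blend. By
agreement their scores would be within $2\eta$, contradicting soundness. A good
probe therefore always exists, and $O(NM)$ good probes remove all $2^{O(M)}$
conflicts. Appendix~\ref{app:collapse} contains the proof, including the space
bound.
\end{proof}

For $M=\polylog(n)$, the theorem turns a uniform loop that settles into a
streaming algorithm with polylogarithmic space and polylogarithmically many
passes. The probe bound uses only boundedness and Lipschitz continuity of
$\ln Z_r$ and $A_r$. It therefore also holds when the frozen cache is produced by
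an arbitrary encoder of the whole input.

\subsection{Unconditional separation from chain-of-thought}

Theorem~\ref{thm:collapse} transfers multi-pass streaming lower bounds to loops
that settle, with a polynomial loss. For tasks with large fooling sets a direct
argument avoids the loss and needs no blends.

Fix a nonempty proper subset $I\subset[n]$. A \emph{splice} of two inputs agrees
with one of them on $I$ and with the other off $I$. A \emph{fooling set} is a set
$F\subseteq X$ on which $f$ is constant, such that any two distinct members have
a splice in $X$ with a different value of $f$. In \emph{pointer chasing}, token
$x_i\in[n]$ is the successor of cell $i$, and the task is to output the cells
reached from cells $1,\dots,k$ after $h$ hops.

\begin{theorem}[Equilibria require memory]
\label{thm:lower}
If a compressed loop satisfies soundness for $f$, and $F$ is a fooling set, then
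$M=\Omega(\log|F|)$. In particular:
\begin{enumerate}
\item equality of the two halves of a binary string requires $M=\Omega(n)$;
\item the circuit value problem requires $M=\Omega(n/\log n)$ for infinitely
many $n$;
\item pointer chasing with $h\ge2$ and $3kh\le n$ requires
$M=\Omega\big(kh\log(n/(kh))\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof intuition]
Record an equilibrium trace, together with what each side of the cut contributes
to each read. This takes $O(M)$ bits. If two inputs have the same record, the
recorded state is also stationary on their splices, so the splices have the same
answer. See Appendix~\ref{app:lower}.
\end{proof}

Polynomial-length CoT decides the circuit value problem, in the decoder model of
\citet{merrill}. For loops that settle, Zhang's separation on this problem thus
holds without a complexity assumption, without uniformity and without a bound on
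the iteration count. It also extends from polylogarithmic to nearly linear
memory.

\subsection{Short computations can be made to settle}

A loop \emph{computes $f$ digitally in $T$ steps} if, from a fixed
$b_0\in\{-1,1\}^{sd}$, the states $b_t=B(b_{t-1};x)$ lie in $\{-1,1\}^{sd}$ for
all $t\le T$ and $x\in X$, and $f(x)$ occupies designated coordinates of $b_T$.

\begin{proposition}[Trading iterations for slots]
\label{prop:unroll}
If a loop with $s$ slots of width $d$ computes $f$ digitally in $T$ steps, then a
loop with $sT$ slots of width $d$ settles on $f$ at precision
$O(\log(T\Lambda))$. In particular, for $kh\le n$ a loop with
$M=O(kh\log^2n)$ settles on pointer chasing.
\end{proposition}

\begin{proof}[Proof intuition]
Store all $T$ states and recompute each from its predecessor. On a blend,
rounding errors could then grow exponentially along the chain. We prevent this by
scaling each stage by the confidence of its predecessor, which makes every stage
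nonexpansive. Appendix~\ref{app:unroll} gives the construction.
\end{proof}

For $h\ge2$ and $kh\le n^{1-\Omega(1)}$, the memory needed to settle on pointer
chasing therefore lies between $\Omega(kh\log n)$ and $O(kh\log^2n)$. A loop that
may rely on its initial state and iteration count needs only $k$ slots, for any
$h$.

\section{Discussion and limitations}
\label{sec:discussion}

In Zhang's accounting, memory and iteration count are separate resources.
Settling ties them together. The memory budget then bounds the number of useful
reads of the input, and a digital computation can be made to settle by storing
its history. On pointer chasing that history is essentially unavoidable: the
equilibrium needs as many bits as a written list of the hops.

This suggests a variant of Zhang's slot sweep in which the number of hops varies
as well as the number of chains. At fixed width and precision, a loop whose
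equilibria are all sound must eventually need more slots as the hops increase. A
loop with a fixed start need not. We have not run this experiment.

\paragraph{Limitations and open questions.}
Settling constrains every approximate equilibrium, including unstable ones that
random initialisation might never reach. It is stronger in this respect than path
independence measured on sampled starts. The controller of
Theorem~\ref{thm:collapse} saves reads of the input, but it may take time
exponential in $\poly(M)$, and we do not realise it by a small MLP.
Proposition~\ref{prop:unroll} uses the freedom in Definition~\ref{def:block} to
take a minimum and a product within the block. We do not prove that the quadratic
probe bound is optimal. The main open question is whether, for $X=\Sigma^n$,
soundness alone implies a simulation with $\poly(M)$ space and $\poly(M)$ scans.

\appendix

\section{Computational conventions}
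\label{app:model}

\begin{itemize}
\item \emph{Grid.} Let $\theta$ be the largest power of two with
$2(3\Lambda)^{L+1}\theta\le\varepsilon$, and let
$G=[-1,1]^N\cap\theta\mathbb Z^N$. Then $\log(1/\theta)=O(p)$ and
$\log|G|=O(M)$. Fix a fixed-point approximation $\widetilde\Phi$ of $\Phi$ on $G$
with error at most $\theta$.

\item \emph{Answers.} The answer $\ans(\xi;x)=(\lambda_r,a_r)_r$ consists of
multiples of $\theta$ with
\[
|\lambda_r-\ln Z_r(\xi;x)|\le\theta,\qquad
\|a_r-A_r(\xi;x)\|\le\theta,\qquad \|a_r\|\le1.
\]
We fix the following deterministic rule. Let $\theta'$ be a power of two of order
$\theta/(n+s)$, with a sufficiently small constant. A first scan computes each
logit to accuracy $\theta'$ and finds the maximum $\mu_r$ of these approximations
$\tilde\ell_{r,u}$. A second scan approximates each value, and each weight
$\exp(\tilde\ell_{r,u}-\mu_r)$, to accuracy $\theta'$, keeping the weights
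nonnegative and the maximal weight equal to $1$. It accumulates the numerator and
denominator exactly. The denominator is at least $1$, so the resulting log-mass
and average have error $O((n+s)\theta')\le\theta/4$. Evaluate them within
$\theta/4$, round to multiples of $\theta$, and clip the average. All reads share
the same two scans, since $\xi$ supplies their queries.

\item \emph{Uniformity.} A family is uniform if $\log|\Sigma|=O(p)$ and one
machine, given $n$ and the relevant arguments, computes the following in
$\poly(M)$ space: the numerical parameters; the logits, values and $\Phi$ at grid
traces to the accuracies above; and the signs of $g$ at grid states.
\end{itemize}

We use two elementary estimates.

\begin{lemma}[Softmax perturbation]
\label{lem:softmax}
Fix nonnegative weights $\pi_u$, not all zero. Let $Z=\sum_u\pi_ue^{\ell_u}$ and
$A=Z^{-1}\sum_u\pi_ue^{\ell_u}v_u$, where $\|v_u\|\le1$. If each logit changes by
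at most $a$ and each value by at most $b$, then $\ln Z$ changes by at most $a$
and $A$ by at most $a+b$.
\end{lemma}

\begin{proof}
First move the logits along the segment $\ell+t\Delta$. Under the current softmax
distribution, the derivative of $\ln Z$ is the mean of $\Delta$. The derivative
of a coordinate of $A$ is the covariance of $\Delta$ with that coordinate of $v$.
Both are at most $a$ in absolute value, the second by Cauchy--Schwarz. Changing
the values afterwards moves their average by at most $b$.
\end{proof}

Consequently, for every blend, $\ln Z_r(\cdot;\alpha)$ is $\Lambda$-Lipschitz and
$A_r(\cdot;\alpha)$ is $2\Lambda$-Lipschitz. Call a trace $\xi=(z,(o_r)_r)$
\emph{$\rho$-consistent} for $\alpha$ if $\|\Phi(\xi)-z\|\le\rho$ and
$\|A_r(\xi;\alpha)-o_r\|\le\rho$ for all $r$.

\begin{lemma}[Consistent traces]
\label{lem:trace}
\textup{(a)} Every input has a $3\Lambda\theta$-consistent trace in $G$.
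\textup{(b)} If a trace is $6\Lambda\theta$-consistent for a blend, then its
state is $\varepsilon$-stationary for that blend.
\end{lemma}

\begin{proof}
(a) The continuous map $B(\cdot;x)$ has a fixed point by Brouwer's theorem, and
the trace computed from it is $0$-consistent. A grid point within $\theta$ of
that trace is $(2\Lambda+1)\theta$-consistent.

(b) Let $\xi$ be $\rho$-consistent, and let $\xi^\circ$ be the trace computed
exactly from its state $z$. Let $e_l$ be the largest difference between their
readouts in layers $1,\dots,l$. Then $e_0=0$ and $e_l\le\rho+2\Lambda e_{l-1}$,
so $e_l\le(3\Lambda)^{l-1}\rho$. Hence
\[
\|B(z;\alpha)-z\|=\|\Phi(\xi^\circ)-z\|\le\rho+\Lambda e_L\le(3\Lambda)^L\rho .
\]
For $\rho=6\Lambda\theta$ this is at most $\varepsilon$.
\end{proof}

\section{Proof of Lemma~\ref{lem:force}}
\label{app:force}

\noindent\textbf{Lemma~\ref{lem:force} (Few answers force an equilibrium).}
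\emph{Given a possible answer $c(\xi)$ for each $\xi\in G$, there are
$\xi^0,\dots,\xi^N\in G$ and a state $\bar z$ such that, whenever
$\ans(\xi^j;x^j)=c(\xi^j)$ for all $j$, the state $\bar z$ is
$\varepsilon$-stationary for a blend of $x^0,\dots,x^N$.}

\begin{proof}
We use the Poincar\'e--Miranda form of Brouwer's theorem \citep{kulpa}: a
continuous map $V:[-1,1]^N\to\mathbb R^N$ has a zero if, for every $i$, we have
$V_i\ge0$ on the face $\xi_i=-1$ and $V_i\le0$ on the face $\xi_i=1$.

\emph{The field.} For $\xi=(z,(o_r)_r)\in G$ with $c(\xi)=(\lambda_r,a_r)_r$, set
\[
V(\xi)=\Big(\Phi(\xi)-z,\ \big(e^{\lambda_r}(a_r-o_r)\big)_r\Big).
\]
The sign conditions hold at grid points because $\Phi(\xi)$ and $a_r$ have
entries in $[-1,1]$. Triangulate the cube with vertex set $G$ so that every
simplex lies in one grid cell, and extend $V$ affinely on each simplex. A point
on a face of the cube gives positive barycentric weight only to vertices on that
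face, so the sign conditions persist.

Let $\bar\xi=(\bar z,(\bar o_r)_r)$ be a zero of $V$. Let $\xi^0,\dots,\xi^N$ be
the vertices of a simplex containing it, and $\alpha_0,\dots,\alpha_N$ its
barycentric coordinates. Then
\begin{equation}
\label{eq:zero}
\bar\xi=\sum_j\alpha_j\xi^j,\qquad \sum_j\alpha_jV(\xi^j)=0,\qquad
\|\xi^j-\bar\xi\|\le\theta .
\end{equation}
These objects depend only on $c$. Now take any inputs $x^j$ with
$\ans(\xi^j;x^j)=c(\xi^j)=(\lambda_r^j,a_r^j)_r$. Let $\alpha$ be the blend
giving weight $\alpha_j$ to $x^j$, with weights added if inputs coincide. We show
that $\bar\xi$ is $6\Lambda\theta$-consistent for $\alpha$.

\emph{The state.} The state coordinates of \eqref{eq:zero} give
$\sum_j\alpha_j\Phi(\xi^j)=\bar z$. Hence
$\|\Phi(\bar\xi)-\bar z\|\le\Lambda\theta$.

\emph{The reads.} Fix $r$, write $o_r^j$ for the readout in $\xi^j$, and put
$\beta_j=\alpha_je^{\lambda_r^j}/\sum_i\alpha_ie^{\lambda_r^i}$. By
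\eqref{eq:zero},
\[
\sum_j\beta_ja_r^j=\sum_j\beta_jo_r^j ,
\]
and the right side is within $\theta$ of $\bar o_r$. The left side is a softmax
average with weights $\alpha_j$, logits $\lambda_r^j$ and values $a_r^j$. By
definition, $A_r(\bar\xi;\alpha)$ is the softmax average with the same weights,
logits $\ln Z_r(\bar\xi;x^j)$ and values $A_r(\bar\xi;x^j)$. The logits differ by
at most $(\Lambda+1)\theta$ and the values by at most $(2\Lambda+1)\theta$.
Lemma~\ref{lem:softmax} gives
\[
\|A_r(\bar\xi;\alpha)-\bar o_r\|\le(3\Lambda+2)\theta+\theta\le6\Lambda\theta .
\]
Lemma~\ref{lem:trace}(b) now shows that $\bar z$ is $\varepsilon$-stationary for
$\alpha$.
\end{proof}

\section{Proof of Theorem~\ref{thm:collapse}}
\label{app:collapse}

\noindent\textbf{Theorem~\ref{thm:collapse} (Iteration collapse).}
\emph{If a loop settles on $f$, then $O(M^2/p)$ probes and $O(M^3/p)$ retained
bits suffice to find $f(x)$. For a uniform family with $X=\Sigma^n$, the
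computation can be done in $\poly(M)$ space with $O(M^2/p)$ scans.}

\begin{proof}
\emph{Candidates.} A trace $\zeta=(z,(o_r)_r)\in G$ \emph{certifies} an input $x$
if, writing $\ans(\zeta;x)=(\lambda_r,a_r)_r$,
\[
\|\widetilde\Phi(\zeta)-z\|\le4\Lambda\theta
\quad\text{and}\quad
\|a_r-o_r\|\le4\Lambda\theta\ \text{ for all }r .
\]
Every input is certified by some trace, by Lemma~\ref{lem:trace}(a). If $\zeta$
certifies $x$, it is $5\Lambda\theta$-consistent for $x$. Moreover,
$A_r(\zeta;\alpha)$ is a convex combination of the vectors $A_r(\zeta;x)$ over
the support of $\alpha$. Lemma~\ref{lem:trace}(b) therefore gives:
\begin{quote}
$(*)$ The state of $\zeta$ is $\varepsilon$-stationary for every blend of inputs
that $\zeta$ certifies.
\end{quote}
A \emph{candidate} is a trace that certifies at least one input. Its \emph{label}
is the sign vector of $g$ at its state. By $(*)$ and soundness, the label equals
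$f(x)$ for every input $x$ that the candidate certifies.

An answer $c$ to a probe $\xi$ \emph{spares} $\zeta$ if $\ans(\xi;x)=c$ for some
$x\in X$ certified by $\zeta$. A candidate is \emph{live} if each answer received
so far spares it; the witnessing input may differ from one answer to the next. A
\emph{conflict} is a pair of live candidates with different labels. An answer
\emph{removes} a conflict unless it spares both members.

\emph{A good probe exists.} Let $C\ge1$ be the current number of conflicts. We
claim that, for some probe, every possible answer removes at least $C/(N+1)$ of
them. If not, choose for each $\xi\in G$ a possible answer $c(\xi)$ that removes
fewer, and take $\xi^0,\dots,\xi^N$ and $\bar z$ from Lemma~\ref{lem:force}. The
answers $c(\xi^0),\dots,c(\xi^N)$ together remove fewer than $C$ conflicts. Hence
they all spare both members of some conflict $\{\zeta,\zeta'\}$. Let $z$ and $z'$
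be the states of these two traces.

Since $\zeta$ is spared, there are inputs $x^0,\dots,x^N$, all certified by
$\zeta$, with $\ans(\xi^j;x^j)=c(\xi^j)$. By Lemma~\ref{lem:force}, $\bar z$ is
$\varepsilon$-stationary for a blend of them. By $(*)$, so is $z$. Agreement
gives $\|g(z)-g(\bar z)\|\le\eta$. The same argument applies to $\zeta'$, with
other inputs but the same $\bar z$, and gives $\|g(z')-g(\bar z)\|\le\eta$. Thus
$\|g(z)-g(z')\|\le2\eta$. But the labels differ in some coordinate $i$, and
soundness gives $|g_i(z)-g_i(z')|>2\eta$. This proves the claim.

\emph{The controller.} While a conflict remains, make the first probe with the
claimed property. Initially there are fewer than $|G|^2$ conflicts, and each
probe multiplies their number by at most $1-1/(N+1)$. None remains after
\[
q=\big\lceil2(N+1)\ln|G|\big\rceil=O(N^2p)=O(M^2/p)
\]
probes. A trace certifying the true input stays live throughout, so the common
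label of the live candidates is $f(x)$. The controller retains only the list of
probes and answers, which has $O(qM)=O(M^3/p)$ bits.

\emph{Work space.} Suppose the family is uniform and $X=\Sigma^n$. Whether an
answer $c$ to $\xi$ spares $\zeta$ can be decided nondeterministically in
$\poly(M)$ space, without access to the true input. Guess the maxima $\mu_r$ for
both traces. Then guess a string one symbol at a time, checking that these maxima
are attained and never exceeded, and accumulating the sums of
Appendix~\ref{app:model} for both traces. Finally, check the answer and the
certification inequalities. The same method decides whether a trace is a
candidate.

Nondeterministic space $S\ge\log n$ is contained in deterministic space $O(S^2)$
\citep{savitch}, so both tests take $\poly(M)$ deterministic space. Liveness is
tested against the stored list. Conflicts are counted, and a good probe is found,
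by nested enumeration of $O(M)$-bit traces and answer strings. Impossible answers
cause no difficulty, since they spare nothing. The true input is read only to
answer the $q$ probes, at two scans each.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\noindent\textbf{Theorem~\ref{thm:lower} (Equilibria require memory).}
\emph{Soundness implies $M=\Omega(\log|F|)$ for every fooling set $F$. This gives
$\Omega(n)$ for equality, $\Omega(n/\log n)$ for the circuit value problem, and
$\Omega(kh\log(n/(kh)))$ for pointer chasing with $h\ge2$ and $3kh\le n$.}

\begin{proof}
For $x\in F$, choose a $3\Lambda\theta$-consistent trace $\zeta\in G$ by
Lemma~\ref{lem:trace}(a). Split the terms of each read into two parts: the
positions in $I$, and all other terms. The \emph{record} of $x$ consists of
$\zeta$ and, for each read and each part, the log-mass and average of that part
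at $\zeta$, rounded down to multiples of $\theta$. There are $2^{O(M)}$ possible
records.

Suppose distinct $x,x'\in F$ have the same record, and let $y\in X$ agree with
$x$ on $I$ and with $x'$ elsewhere. In each read, the first part is the same for
$y$ and $x$. In the second part, the log-mass and average differ by at most
$\theta$. Lemma~\ref{lem:softmax}, applied to these two parts, gives
$\|A_r(\zeta;y)-A_r(\zeta;x)\|\le2\theta$. Thus $\zeta$ is
$5\Lambda\theta$-consistent for $y$. Its state is $\varepsilon$-stationary for
both $x$ and $y$, and soundness gives $f(y)=f(x)$. The same holds for the other
splice if it lies in $X$. This contradicts the fooling property, so the records
are distinct and $|F|\le2^{O(M)}$.

\emph{Equality.} Take $F=\{uu:u\in\{0,1\}^{n/2}\}$, with $I$ the first half.

\emph{Circuit value.} Fix a circuit of size $O(t)$ that tests two $t$-bit words
for equality. Together with its input bits, it has a standard encoding of length
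$n=O(t\log t)$. The $2^t$ assignments with equal words form a fooling set, with
$I$ the positions of the first word.

\emph{Pointer chasing.} Let $w=\lfloor n/(kh)\rfloor\ge3$. Give each chain its
start cell as layer $0$, private layers $1,\dots,h-1$ of $w$ cells each, and a
target cell as layer $h$. Add one sink. This uses $k(h-1)w+2k+1\le n$ cells.
Choose one cell from every layer of every chain. Let each chosen cell below layer
$h$ point to the next chosen cell, and let all other cells point to the sink.
This gives $w^{k(h-1)}$ inputs, in all of which every chain ends at its target.

Let $I$ consist of the even layers. Given two different inputs, take a chain on
which they differ, and the first layer $t$ in which their choices differ. In a
splice, that chain enters layer $t$ at the cell chosen by the input supplying
layer $t-1$. Layer $t$ is supplied by the other input, in which that cell points
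to the sink. The chain therefore misses its target, and these inputs form a
fooling set.
\end{proof}

\begin{remark}[Rounded arithmetic and cycles]
The argument also applies to the exact finite-precision model of \citet{zhang},
with its rounded left-to-right sums, when $I$ is a prefix. Suppose that every
input has a periodic orbit of length at most $c$, and that all states on such
orbits decode correctly. Along one such orbit, record every slot activation. For
every read, also record the maximum logit on each side of the cut, and the running
sums at the cut and at the end. A splice of two inputs with the same record
reproduces these quantities step by step, so it has the same orbit. Hence
$c\,sd\,(p+\log(n+s))=\Omega(\log|F|)$. For equality, a polylogarithmic state
thus requires $c\ge n/\polylog(n)$.
\end{remark}

\section{Proof of Proposition~\ref{prop:unroll}}
\label{app:unroll}

\noindent\textbf{Proposition~\ref{prop:unroll} (Trading iterations for slots).}
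\emph{A digital $T$-step computation with $s$ slots can be made to settle with
$sT$ slots of the same width, at precision $O(\log(T\Lambda))$. For pointer
chasing with $kh\le n$, this gives $M=O(kh\log^2n)$.}

\begin{proof}
Let $\tau=1/(4T)$. For $y\in[-1,1]^{sd}$, let $\sigma(y)$ be $y/\tau$ clipped
coordinatewise to $[-1,1]$, and define
\[
\kappa(y)=\max\big(0,\min_i|y_i|-\tau\big),\qquad
H_\alpha(y)=\kappa(y)\,B(\sigma(y);\alpha).
\]
The new state is $(y_1,\dots,y_T)$. With $y_0=b_0$ held fixed, the new block
simultaneously replaces each $y_t$ by $H_\alpha(y_{t-1})$. It consists of $T$
parallel copies of the old reads, and it satisfies Definition~\ref{def:block}
with constant $5T\Lambda$.

\emph{Each stage is nonexpansive.} The function $\kappa$ is $1$-Lipschitz, and
$\|B\|\le1$. If $\kappa(y)>0$, then $\sigma(y)$ is the sign vector of $y$.
Suppose that one of $\kappa(y),\kappa(y')$ is zero, or that both are positive and
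the sign vectors agree. Then
\[
\|H_\alpha(y)-H_\alpha(y')\|\le|\kappa(y)-\kappa(y')|\le\|y-y'\| .
\]
Otherwise $y_i$ and $y_i'$ have opposite signs for some $i$, and
\[
\|H_\alpha(y)-H_\alpha(y')\|\le\kappa(y)+\kappa(y')\le|y_i|+|y_i'|\le\|y-y'\| .
\]

\emph{Settling.} For a blend $\alpha$, define $y_0^*=b_0$ and
$y_t^*=H_\alpha(y_{t-1}^*)$. By induction, every $\varepsilon$-stationary state
satisfies $\|y_t-y_t^*\|\le t\varepsilon$. Take $\varepsilon=1/(8T)$ and
$\eta=1/4$, and let $g$ return the designated coordinates of $y_T$. Two
stationary states have scores within $2T\varepsilon=\eta$, which is agreement. On
an input $x$, induction gives $y_t^*=(1-t\tau)b_t$. Every stationary state then
has $f_i(x)g_i\ge3/4-1/8>\eta$, which is soundness. The precision is
$\lceil\log_2(40T^2\Lambda)\rceil$.

\emph{Pointer chasing.} Use $k$ slots of width $d=\lceil\log_2n\rceil$, and give
the cells distinct codes $\mathrm{code}(i)\in\{-1,1\}^d$. A slot holding $b$
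attends to position $i$ with logit
$\tfrac12\ln(8n)\,\langle b,\mathrm{code}(i)\rangle$ and value
$\mathrm{code}(x_i)$. If $b=\mathrm{code}(j)$, the positions other than $j$
receive total weight at most $1/8$. The readout is then within $1/4$ of
$\mathrm{code}(x_j)$, and doubling and clipping recovers that code exactly.
Starting from the codes of $1,\dots,k$, this loop computes the task digitally in
$h$ steps, with $\Lambda=O(n)$. The construction above gives $kh$ slots of width
$d$ at precision $O(\log n)$.
\end{proof}

\end{document}
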